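\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}

\title[Eigenvalue Branches of Piezoelectric Beams]{How Many Eigenvalue Branches Does a Boundary-Controlled Magnetizable Piezoelectric Beam Have?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Fourier filters for magnetizable piezoelectric beams act separately on a fast and a slow branch of eigenvalues. We ask whether these two branches survive boundary feedback, for materials whose uncoupled electromagnetic speed exceeds the mechanical one. For an irrational ratio of wave speeds and generic positive gains, the PDE has one, two, or three branches, whose densities follow one of four patterns. One and two branches occur for every such material, and three occur under an explicit weak-coupling condition. At the unique gains that maximize the spectral decay rate there is a single branch, and all eigenvalues lie on one vertical line. For linear finite elements on fine uniform meshes, with any speed ratio, a fixed loop of arbitrarily small gains exchanges fast and slow eigenvalues in a number proportional to the model size. Hence no separation of the branches is continuous in the gains. We then show that filtering needs no such separation. For positive gains, retaining the eigenvalues with real part at most $-\sigma$ gives mesh-uniform energy decay at every smaller rate. The least fraction of modes that any filter must remove to reach a given rate is an explicit integral depending on the two gains.
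\end{abstract}

\maketitle

\section{Introduction}

A piezoelectric beam with dynamic magnetic effects carries two waves, a slow one that is mostly mechanical and a fast one that is mostly electromagnetic. Let the beam be clamped at $x=0$, and let the tip velocity and the electrode current be fed back at $x=L$. With $U=(v,p)^T$ collecting the longitudinal displacement and the charge, the model is
\begin{equation}\label{pde}
C_1\ddot U-C_2U_{xx}=0,\qquad U(0,t)=0,\qquad (C_2U_x+C_3\dot U)(L,t)=0,
\end{equation}
\[
C_1=\begin{bmatrix}\rho&0\\0&\mu\end{bmatrix},\qquad
C_2=\begin{bmatrix}\alpha&-\gamma\beta\\-\gamma\beta&\beta\end{bmatrix},\qquad
C_3=\begin{bmatrix}k_1&0\\0&k_2\end{bmatrix}.
\]
Throughout, the material constants are positive, $\alpha>\gamma^2\beta$, and $\beta/\mu>\alpha/\rho$. The gains $k=(k_1,k_2)$ are positive unless stated otherwise.

The wave speeds $\zeta_1>\zeta_2$ and the coupling angle $\vartheta\in(0,\pi/4)$ are defined by
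\[
C_1^{-1/2}C_2C_1^{-1/2}=QZ^2Q,\qquad Z=\diag(\zeta_1,\zeta_2),\qquad
Q=\begin{bmatrix}-\sin\vartheta&\cos\vartheta\\ \cos\vartheta&\sin\vartheta\end{bmatrix}.
\]
Put $\tau_j=L/\zeta_j$, $T=\diag(\tau_1,\tau_2)$, $g_1=k_1/\rho$, $g_2=k_2/\mu$, and
\[
G=Q\diag(g_1,g_2)Q,\qquad K=Z^{-1/2}GZ^{-1/2}.
\]
Since $G_{12}=(g_2-g_1)\sin\vartheta\cos\vartheta$, the feedback converts each wave partly into the other unless $g_1=g_2$.

\subsection{Related Literature on the PDE Model}

Morris and \"Ozer \cite{MO} studied this model with one controller. Exponential stability with two controllers was proved in \cite{Ramos}, and \cite{OAE} gives a Lyapunov lower bound for the decay rate, with gain intervals that optimize that bound.

The eigenvalues of \eqref{pde} are the zeros of an exponential polynomial. The closure of the real parts of such zeros is described in \cite{AH}. Their density is given by the theory of Jessen and Tornehave \cite{JT}, which was applied to open quantum graphs in \cite{BG}. For eigenvalue sequences of damped waves on graphs, see \cite{FL}. Our gap labels are the orders of the complementary components of an amoeba \cite{FPT,PR}. Lemma \ref{count}, including its bound on the number of gaps, specializes these known theories.

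\subsection{Related Literature on Model Reductions}

Standard discretizations of boundary-controlled waves lose uniform observability and stability \cite{BIW,IZ}. Ayd{\i}n \cite{Ay} recently characterized the loss of observability for a general class of schemes for one wave equation. \"Ozer and Emran \cite{OE} give Lyapunov decay bounds for one wave equation under closed-loop Fourier filtering. For the control-free piezoelectric beam, \"Ozer and Horner \cite{OH} recover uniform observability by filtering each of the two branches.

Ayd{\i}n, \"Ozer and Walterman \cite{AOW} apply this filter to the controlled finite element model. Their Algorithm 1 assigns every closed-loop eigenvalue to one of two branches, according to its response to a small viscous damping of $v$. They leave open a Lyapunov proof of exponential stability for the filtered model, and the dependence of the optimal amount of filtering on the gains.

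\subsection{Our Contributions and Content}

The algorithm of \cite{AOW} presupposes that the controlled beam has two branches. To our knowledge this has not been examined.

Section \ref{sec:pde} treats the PDE with $\zeta_1/\zeta_2$ irrational. We define branches through the mode shapes and show that, for generic gains, there are one, two, or three (Theorem \ref{class}). The optimal gains produce one (Theorem \ref{opt}). If $\tan\vartheta\le1/2$, every possible pattern is produced by an open set of gains (Theorem \ref{occur}).

Sections \ref{sec:fem} and \ref{sec:filter} treat linear finite elements on uniform meshes, for any speed ratio. We find the limiting joint distribution of frequencies and decay rates (Theorem \ref{weyl}), and prove that on fine meshes no branch separation is continuous in the gains (Theorem \ref{mono}). Theorem \ref{filter} gives a filter that needs no labels, is uniformly stable, and removes asymptotically as few modes as possible. This supplies the stability result sought in \cite{AOW}, by a resolvent method and for any filter that leaves a uniform spectral gap. It also determines the optimal amount of filtering as $h\to0$. Section \ref{sec:num} compares the formulas with the simulations of \cite{AOW}.

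\section{Branches of the PDE Model}\label{sec:pde}

The modes of \eqref{pde} are $U=e^{\lambda t}C_1^{-1/2}QZ^{-1/2}\sinh(\lambda xZ^{-1})u$, where $0\ne u\in\mathbb C^2$ and $(\cosh\lambda T+K\sinh\lambda T)u=0$. Write
\[
R=(I+K)^{-1}(I-K)=\begin{bmatrix}a&c\\c&b\end{bmatrix},\qquad d=\det R,\qquad w_j=e^{-2\lambda\tau_j}.
\]
The vector $\eta=e^{\lambda T}u$ contains the amplitudes of the two waves leaving the controlled end. It satisfies $(I+R\diag(w_1,w_2))\eta=0$, so the eigenvalues solve
\[
P(w_1,w_2):=1+aw_1+bw_2+dw_1w_2=0.
\]
We call the gains \emph{generic} if $cd\ne0$, that is, if $g_1\ne g_2$ and $\det(I-K)\ne0$. The \emph{polarization} of a mode is then
\begin{equation}\label{pol}
\frac{\eta_2}{\eta_1}=-\frac{1+aw_1}{cw_2}=\frac{b+dw_1}{c}.
\end{equation}
A \emph{branch} is a connected component of the closure of the set of all polarizations. Thus two modes belong to the same branch when their shapes are joined by a continuum of limiting mode shapes. The \emph{density} of a branch is the limit of $\Omega^{-1}$ times the number of its eigenvalues with $0<\Im\lambda<\Omega$, counted with multiplicity.

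\subsection{Gaps in the Set of Decay Rates}

In this subsection the \emph{datum} $(K,\tau)$ is any real positive definite matrix together with any $\tau\in(0,\infty)^2$. For $\sigma\in\mathbb R$ put $r_j=e^{2\sigma\tau_j}$, $a_\sigma=ar_1$, $b_\sigma=br_2$, $d_\sigma=dr_1r_2$, and
\[
\Pi(\sigma)=\prod_{\epsilon_1,\epsilon_2=\pm1}(1+\epsilon_1a_\sigma+\epsilon_2b_\sigma+\epsilon_1\epsilon_2d_\sigma),\qquad \Sigma=\{\sigma:\Pi(\sigma)\le0\}.
\]
Since $\|R\|<1$, we have $\Sigma\subset(0,\infty)$, and $\Pi$ has isolated zeros. Let $m_1$ and $m_2$ be the fractions of the circle $|w|=1$ on which, respectively,
\[
|a_\sigma+d_\sigma w|>|1+b_\sigma w|\qquad\text{and}\qquad |b_\sigma+d_\sigma w|>|1+a_\sigma w|.
\]
Where $\Pi(\sigma)\neq0$, this gives
\begin{equation}\label{N}
m_2=\frac1\pi\arccos\frac{1+a_\sigma^2-b_\sigma^2-d_\sigma^2}{2|a_\sigma-b_\sigma d_\sigma|},
\end{equation}
with the argument truncated to $[-1,1]$. Exchanging $a$ and $b$ gives $m_1$. Finally, for $\phi\in(\mathbb R/\pi\mathbb Z)^2$, define
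\[
\cN(\sigma)=\tau_1m_1+\tau_2m_2,\qquad
f_\phi(\ell)=P\big(e^{-2\ell\tau_1-2i\phi_1},e^{-2\ell\tau_2-2i\phi_2}\big).
\]

\begin{lemma}\label{count}
\begin{enumerate}
\item $P$ has a zero with $|w_1|=r_1$ and $|w_2|=r_2$ if and only if $\sigma\in\Sigma$.
\item Off the zeros of $\Pi$, the function $\cN$ is continuous and nondecreasing. The measure $d\cN$ has support $\Sigma$. If $\varphi,\psi\in C_c(\mathbb R)$ and $\int\psi=1$, then
\begin{equation}\label{avg}
\mathcal G(\phi):=\sum_{f_\phi(\ell)=0}\varphi(-\Re\ell)\psi(\Im\ell)
\quad\text{has mean}\quad\frac1\pi\int\varphi\,d\cN
\end{equation}
over the torus.
\item On each component of $\mathbb R\setminus\Sigma$, called a gap, the label $(m_1,m_2)$ is constant and lies in $\{0,1\}^2$. The value of $\cN$ increases strictly from gap to gap. The first label is $(0,0)$. If $d\ne0$, then $\Sigma$ is compact and the last label is $(1,1)$.
\item The label $(1,0)$ forces $|a_\sigma|>\max(1,|d_\sigma|)$. The label $(0,1)$ forces $|b_\sigma|>\max(1,|d_\sigma|)$.
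\end{enumerate}
\end{lemma}

\begin{proof}
A zero as in (1) exists exactly when
\begin{equation}\label{tie}
|1+a_\sigma w|^2-|b_\sigma+d_\sigma w|^2=0
\end{equation}
for some $|w|=1$. The left side is affine in $\Re w$, and the product of its values at $w=\pm1$ is $\Pi(\sigma)$. This proves (1). The same holds with $a$ and $b$ exchanged.

Let $F(x_1,x_2)$ be the mean of $\log|P|$ over $|w_j|=e^{x_j}$. It is convex, by plurisubharmonicity. If $\Pi(\sigma)\ne0$, then \eqref{tie} has finitely many solutions, and Jensen's formula in each variable gives $\partial_jF=m_j$ at $2\sigma\tau$. A convex function with both partial derivatives is differentiable. Hence $J(\sigma)=F(2\sigma\tau)$ is convex with $J'=2\cN$ off the zeros of $\Pi$.

The mean of $\log|f_\phi(\ell)|$ over $\phi$ is $J(-\Re\ell)$. Applying $\frac1{2\pi}\Delta$ gives \eqref{avg}. By Hurwitz's theorem $\mathcal G$ is continuous, so (1) and \eqref{avg} identify the support. This proves (2).

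In a gap, \eqref{tie} and its counterpart have no solutions. Together with (2) and the dominance of one term of $P$ as $\sigma\to\pm\infty$, this gives (3).

Suppose that the label is $(1,0)$, and fix $|w'|=1$. Since $m_2=0$, Rouch\'e's theorem shows that $1+a_\sigma w$ has as many zeros in the unit disc as $w\mapsto P(r_1w,r_2w')$, namely $m_1=1$. Thus $|a_\sigma|>1$. Likewise $a_\sigma+d_\sigma w$ has as many zeros there as $w\mapsto P(r_1w',r_2w)$, namely $m_2=0$, and it has none on the circle. Thus $|a_\sigma|>|d_\sigma|$. The other label is symmetric.
\end{proof}

\subsection{Classification of the Branches}

\begin{theorem}\label{class}
Let $\zeta_1/\zeta_2$ be irrational and the gains generic. Then $\Sigma$ is the closure of the set of decay rates $-\Re\lambda$, and the branches correspond one-to-one to the components of $\Sigma$. In order of increasing decay rate, their densities are $1/\pi$ times the entries of one of the lists
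\begin{equation}\label{lists}
(\tau_1+\tau_2),\qquad(\tau_1,\tau_2),\qquad(\tau_2,\tau_1),\qquad(\tau_1,\ \tau_2-\tau_1,\ \tau_1).
\end{equation}
\end{theorem}

\begin{proof}
Let $\mathcal Z$ be the set of zeros of $P$ with $|w_j|=e^{2\sigma\tau_j}$, $j=1,2$, for some real $\sigma$. It is compact, and it contains the points given by the eigenvalues. Conversely, Kronecker's theorem shows that each $f_\phi$ is a locally uniform limit of translates $f_0(\cdot+i\omega)$. By Hurwitz's theorem, these points are therefore dense in $\mathcal Z$. This proves the first claim, and that part does not use genericity.

On $\mathcal Z$ we have $b+dw_1\ne0$, since otherwise $1+aw_1=0$ and $c^2=ab-d=0$. So $w_1$ determines $w_2$, and \eqref{pol} maps $\mathcal Z$ homeomorphically onto the closure of the polarizations.

By Lemma \ref{count}(3), the values of $\cN$ in successive gaps form a strictly increasing subsequence of $0,\tau_1,\tau_2,\tau_1+\tau_2$ that contains both ends. Hence $\Sigma$ has at most three components, and their $d\cN$-masses form one of the lists \eqref{lists}.

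Let $\Sigma'$ be one of the components. Let $\mathcal Z^+$ be the part of $\mathcal Z$ over $\Sigma'$ with $\Im w_1\ge0$. By \eqref{tie}, its fibre over each $\sigma\in\Sigma'$ is a point or a semicircle. A compact set that maps continuously onto an interval with connected fibres is connected, so $\mathcal Z^+$ is connected. At an endpoint of $\Sigma'$ we have $\Pi=0$, so the fibre contains a real point. This point joins $\mathcal Z^+$ to its complex conjugate. Thus exactly one branch lies over $\Sigma'$.

Finally, take $\varphi=1$ on $\Sigma'$ and $\varphi=0$ on the rest of $\Sigma$. The density of this branch is $\lim\Omega^{-1}\int_0^\Omega\mathcal G(\omega\tau)\,d\omega$. By Weyl's equidistribution theorem, it equals the mean in \eqref{avg}.
\end{proof}

\subsection{Optimal Feedback Gains and the Number of Branches}

Put $\sigma_*(k)=\min\Sigma$. The set $\Sigma$ is nonempty because $K\ne I$. For irrational $\zeta_1/\zeta_2$, the number $\sigma_*$ is the spectral decay rate $\inf(-\Re\lambda)$.

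\begin{theorem}\label{opt}
Let $\zeta_1/\zeta_2$ be irrational. Exactly one pair of positive gains maximizes $\sigma_*$. This pair is generic, and all its eigenvalues lie on the line $\Re\lambda=-\sigma_*$. For all gains near it, there is exactly one branch.
\end{theorem}

\begin{proof}
Set $S_\sigma=e^{\sigma T}Re^{\sigma T}$, so that $P(r_1w_1,r_2w_2)=\det(I+S_\sigma\diag(w_1,w_2))$. The norm of $S_\sigma$ increases strictly with $\sigma$. If it is less than one, then $\sigma\notin\Sigma$. If it equals one, the symmetric matrix $S_\sigma$ has an eigenvalue $\pm1$, and $\sigma\in\Sigma$. For $\sigma>0$, the inequality $\sigma\le\sigma_*$ is therefore equivalent to $-e^{-2\sigma T}\le R\le e^{-2\sigma T}$. Since $R=2(I+K)^{-1}-I$, this reads
\begin{equation}\label{lmi}
G-Z\tanh\sigma T\ge0,\qquad Z\coth\sigma T-G\ge0 .
\end{equation}
The first matrix is singular exactly when $S_\sigma$ has the eigenvalue $1$. The second is singular exactly when it has the eigenvalue $-1$.

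The gains satisfying \eqref{lmi} form a nested family of compact convex sets. These are empty for large $\sigma$, because $QZQ$ is not diagonal. So there is a largest feasible $\sigma$, which we now fix.

At any optimal pair, both matrices in \eqref{lmi} are singular. Otherwise, replacing $G$ by $G\pm\epsilon I$ would make both positive definite, and $\sigma$ could be increased. Their null vectors are linearly independent, because the sum of the two matrices is positive definite.

If $G$ and $G'$ are optimal, so is their midpoint. The two null vectors at the midpoint are also null vectors at $G$ and at $G'$, by positive semidefiniteness. They are annihilated by $G-G'$, so $G=G'$.

Suppose that $g_1=g_2$ at the optimum. Both matrices are then diagonal, with their zero entries in different positions. Changing $(g_1,g_2)$ by $(-\epsilon,\epsilon)$ changes the diagonal of $G$ by $\epsilon\cos2\vartheta\,(1,-1)$. For small $\epsilon$ of the right sign, both matrices become positive definite, a contradiction. Hence $c\ne0$.

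Thus $S_\sigma$ has the eigenvalues $1$ and $-1$, and is an orthogonal matrix that is not diagonal. In particular $d_\sigma=-1$ and $|a_\sigma|=|b_\sigma|<1$. The equation $\det(I+S_\sigma e^{-2(\lambda+\sigma)T})=0$ forces $\Re\lambda=-\sigma$, and $\Sigma=\{\sigma\}$.

Suppose that data converging to this one had points in gaps labelled $(1,0)$ or $(0,1)$. These points stay bounded, since $d\neq0$. By Lemma \ref{count}(4), a limit point $\sigma'$ has $\max(|a_{\sigma'}|,|b_{\sigma'}|)\ge1$, so $\sigma'>\sigma$. The label at $\sigma'$ is then $(1,1)$, and this persists under small perturbations, a contradiction.
\end{proof}

\begin{remark}
Consider the linearization of the test in \cite[Algorithm 1]{AOW}, for the PDE at the optimal gains. Adding $\epsilon\dot v$ to the first equation moves an eigenvalue with velocity
\[
\frac{-\lambda\int_0^L v^2}{2\lambda\int_0^L U^TC_1U+U(L)^TC_3U(L)}
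=-\frac1{2\rho}\,\frac{\tau_1\sin^2\vartheta+q\tau_2\cos^2\vartheta}{\tau_1+q\tau_2}+O(|\lambda|^{-1}).
\]
By \eqref{pol}, $q=u_2^2/u_1^2=|1+a_\sigma w|^2/(1-a_\sigma^2)$, where $w=w_1/|w_1|$ runs through a dense subset of the unit circle. The limiting responses therefore form one interval, with no gap in which to place a tolerance.
\end{remark}

\begin{theorem}\label{occur}
Let $\zeta_1/\zeta_2$ be irrational. Each of the first three lists in \eqref{lists} occurs on a nonempty open set of generic gains. If $\tan\vartheta\le1/2$, so does the fourth.
\end{theorem}

\begin{proof}
Theorem \ref{opt} gives the first list.

For $g_1=g_2=g\notin\{\zeta_1,\zeta_2\}$ we have $d=ab\neq0$ and $\Sigma=\{\sigma_1,\sigma_2\}$, where
\[
\sigma_j=\frac1{2\tau_j}\log\Big|\frac{\zeta_j+g}{\zeta_j-g}\Big|.
\]
If $g$ is near $\zeta_2$, then $(\sigma_1,\sigma_2)$ is a gap labelled $(1,0)$, and such a gap persists for nearby data. Suppose that gaps labelled $(0,1)$ occurred for data arbitrarily close to this one. Lemma \ref{count}(4) would give a limit point $\sigma$ with $|b_\sigma|\ge\max(1,|a_\sigma b_\sigma|)$. This means $\sigma_2\le\sigma\le\sigma_1$, which is impossible. So nearby generic gains give the second list. Taking $g$ near $\zeta_1$ gives the third in the same way.

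For the fourth, let $\nu=\tau_2/\tau_1>1$ and $\theta=\tan^2\vartheta\le1/4$. Take $k_2=0$, and choose $k_1$ so that $\operatorname{tr}K=1$. Then $K$ is an orthogonal projection and $R=I-K$, so
\[
d=0,\qquad a=\frac{\nu}{\nu+\theta},\qquad b=\frac{\theta}{\nu+\theta}.
\]
Choose $\sigma$ with $r_1=(\nu+\theta)/(\nu-1)$. Then $a_\sigma=\nu/(\nu-1)$, and, because $e^{5/4}<4$,
\[
b_\sigma=\frac{\theta}{\nu-1}\Big(1+\frac{1+\theta}{\nu-1}\Big)^{\nu-1}\le\frac{\theta e^{1+\theta}}{\nu-1}<\frac1{\nu-1}.
\]
Hence $|a_\sigma|>1+|b_\sigma|+|d_\sigma|$. For some large $\sigma'$ we also have $|b_{\sigma'}|>1+|a_{\sigma'}|+|d_{\sigma'}|$. Both inequalities persist for nearby generic positive gains, and they give gaps labelled $(1,0)$ and $(0,1)$.
\end{proof}

\section{Branches of the Finite Element Model with Linear Splines}\label{sec:fem}

From now on $\zeta_1/\zeta_2$ may be rational. Let $n=N+1$ and $h=L/n$. The Galerkin approximation of \eqref{pde} is
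\begin{equation}\label{fem}
(C_1\otimes M)\ddot{\mathbf U}+(C_2\otimes A_h)\mathbf U+h^{-1}(C_3\otimes B)\dot{\mathbf U}=0 .
\end{equation}
Here $h^2A_h=\operatorname{tridiag}(-1,2,-1)$ and $6M=\operatorname{tridiag}(1,4,1)$ are $n\times n$ matrices whose last diagonal entries are halved, and $B=\diag(0,\dots,0,1)$. This is the model of \cite{AOW}, written with the factor $h^{-1}$ that the weak form produces. Its generator $\cA_n$ on $\mathbb C^{4n}$ is dissipative for the energy norm
\[
\|(\mathbf U,\dot{\mathbf U})\|^2=2E_h=h\langle (C_1\otimes M)\dot{\mathbf U},\dot{\mathbf U}\rangle+h\langle (C_2\otimes A_h)\mathbf U,\mathbf U\rangle .
\]
Eigenvalues are always counted with algebraic multiplicity.

\subsection{Spectrum of the Controlled System}

For $\Re s>0$ let
\[
z(s)=\sqrt{1+s^2/12},\qquad \Theta(s)=\frac{z-s/2}{z+s/2},
\]
with the principal root. We continue both functions across the imaginary axis away from $\pm i\sqrt{12}$. Since $\Re(z/s)>0$, we have $|\Theta|<1$ for $\Re s>0$. Also $-\Theta'/\Theta=1/(z(1-s^2/6))$.

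The matrix $s^2M+h^2A_h$ has diagonal entries $(z+s/2)^2+(z-s/2)^2$, the last one halved, and off-diagonal entries $-(z^2-s^2/4)$. By the three-term recurrence, its determinant $\mathsf p_n$ and $s$ times its leading minor of order $n-1$, denoted $\mathsf q_n$, are
\[
\mathsf p_n(s)=\tfrac12(z+s/2)^{2n}(1+\Theta^{2n}),\qquad
\mathsf q_n(s)=\tfrac1{2z}(z+s/2)^{2n}(1-\Theta^{2n}).
\]
The polynomial $\mathsf p_n$ is even and $\mathsf q_n$ is odd. Put $s_j=\lambda\tau_j/n$. Transform \eqref{fem} by $C_1^{-1/2}QZ^{-1}$ and expand in the rank-two boundary term. Up to a constant factor, the characteristic polynomial of $\cA_n$ is
\begin{equation}\label{char}
\chi_n(\lambda)=\det\big(\diag(\mathsf p_n(s_j))+K\diag(\mathsf q_n(s_j))\big).
\end{equation}
At $k=0$ it equals $\mathsf p_n(s_1)\mathsf p_n(s_2)$. The zeros of these two factors are the \emph{fast} and the \emph{slow} eigenvalues.

We use the scaled frequency $y=\Im\lambda/n$. Wave $j$ propagates below $y_j=\sqrt{12}/\tau_j$, and $y_2<y_1$. For $0\le y<y_j$ put
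\[
z_j=\sqrt{1-\frac{y^2\tau_j^2}{12}},\qquad
\kappa_j(y)=2\arctan\frac{y\tau_j}{2z_j},\qquad
t_j(y)=\kappa_j'(y)=\frac{\tau_j}{z_j(3-2z_j^2)} .
\]
Then $\Theta(iy\tau_j)=e^{-i\kappa_j(y)}$, and $\kappa_j$ increases from $0$ to $\pi$. Let $\phi_n(y)=n(\kappa_1(y),\kappa_2(y))$.

For $0\le y<y_2$, let $f_{y,\phi}$, $\Pi_y$, $\Sigma_y$, $\cN_y$ be the objects of Section \ref{sec:pde} for the datum
\[
K(y)=\big(K_{ij}/\sqrt{z_iz_j}\big)_{i,j},\qquad (t_1(y),t_2(y)).
\]
For $y_2<y<y_1$ the slow wave is evanescent, and we set
\[
k_e=K_{11}-\frac{K_{12}^2}{K_{22}+i\sqrt{y^2\tau_2^2/12-1}},\qquad a_e=\frac{z_1-k_e}{z_1+k_e},
\]
\[
f_{y,\phi}(\ell)=1+a_ee^{-2\ell t_1-2i\phi_1},\qquad
\cN_y(\sigma)=t_1\,\mathbf 1\{|a_e|e^{2\sigma t_1}>1\}.
\]
In this range only the phase $\phi_1$ is used. We have $\Re k_e\ge\det K/K_{22}>0$, and \eqref{avg} holds here too, since the zeros are equally spaced on a vertical line. For $y>y_1$ set $\cN_y=0$.

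\begin{lemma}\label{local}
\begin{enumerate}
\item Up to an analytic factor without zeros, $\chi_n(iny+\ell)$ equals $f_{y,\phi_n(y)}(\ell)+o(1)$. This holds uniformly for bounded $\ell$ and for $y$ in compact subsets of $[0,y_2)\cup(y_2,y_1)$. On $[0,y_2)$ it is also uniform for bounded nonnegative gains.
\item If $\mathcal G(y,\phi)$ is continuous, with compact support in $(0,y_2)\cup(y_2,y_1)$ in the variable $y$, then $\int\mathcal G(y,\phi_n(y))\,dy$ tends to the integral of the $\phi$-mean of $\mathcal G$.
\end{enumerate}
\end{lemma}

\begin{proof}
Remove the factors $(z+s_j/2)^{2n}/(2z)$ from the columns in \eqref{char}. For $y<y_j$, Taylor's formula gives
\[
\Theta(s_j)^{2n}=\exp\big(-2in\kappa_j(y)-2\ell t_j(y)+O(1/n)\big).
\]
For $y>y_j$ we have $|\Theta(iy\tau_j)|<1$, so this power tends to zero. Substitution proves (1).

For (2) it suffices to treat a function of $y$ times a nontrivial character of the torus. On $(0,y_2)$, the derivative of the phase is $2n(l_1t_1+l_2t_2)$ with $l\in\mathbb Z^2\setminus\{0\}$. This analytic function is not identically zero, because $t_2\to\infty$ at $y_2$ while $t_1$ stays positive and bounded. The Riemann--Lebesgue lemma applies between its zeros. On $(y_2,y_1)$ we simply use $t_1>0$.
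\end{proof}

\begin{theorem}[Distribution of decay rates]\label{weyl}
For positive gains, every $\sigma>0$, and every interval $\mathcal I\subset[0,\infty)$, the eigenvalues of $\cA_n$ satisfy
\begin{equation}\label{weyleq}
\lim_{n\to\infty}\frac1n\#\{\lambda:\Re\lambda>-\sigma,\ \Im\lambda/n\in\mathcal I\}=\frac1\pi\int_{\mathcal I}\cN_y(\sigma)\,dy .
\end{equation}
For $0<y<y_2$, a point $(\sigma,y)$ is a limit of points $(-\Re\lambda,\Im\lambda/n)$ as $n\to\infty$ if and only if $\sigma\in\Sigma_y$.
\end{theorem}

\begin{proof}
Let $\mathfrak m_n$ give mass $1/n$ to $(-\Re\lambda,\Im\lambda/n)$ for each eigenvalue with $\Im\lambda>0$. Its total mass is at most $2$. Let $\mathfrak m=\pi^{-1}d\cN_y(\sigma)\,dy$ on $\mathcal O=\mathbb R\times((0,y_2)\cup(y_2,y_1))$.

Take $\varphi\in C_c(\mathcal O)$ and $\psi\in C_c(\mathbb R)$ with $\int\psi=1$. There are $4n$ eigenvalues and $\varphi$ is uniformly continuous, so
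\[
\int\varphi\,d\mathfrak m_n=\int\sum_\lambda\varphi(-\Re\lambda,y)\,\psi(\Im\lambda-ny)\,dy+o(1).
\]
By Lemma \ref{local}(1), Hurwitz's theorem and compactness, the sum is uniformly $\mathcal G(y,\phi_n(y))+o(1)$. Here $\mathcal G$ is the continuous function \eqref{avg} formed with $f_{y,\phi}$ and $\varphi(\cdot,y)$. Lemma \ref{local}(2) and \eqref{avg} now give $\int\varphi\,d\mathfrak m_n\to\int\varphi\,d\mathfrak m$.

If $y<y_2$ and $\sigma\in\Sigma_y$, then $\mathcal G\not\equiv0$ whenever $\varphi,\psi\ge0$ and $\varphi(\sigma,y)>0$. So $(\sigma,y)$ is a limit of the stated kind. The converse follows from Lemmas \ref{local}(1) and \ref{count}(1).

It remains to exclude loss of mass and atoms. For $j=1,2$, let $x_j(y)$ be any of $z_j$, $z_j\tanh\sigma t_j$, $z_j\coth\sigma t_j$. We claim that
\[
(K_{11}-x_1)(K_{22}-x_2)\ne K_{12}^2\quad\text{for almost every }y\in(0,y_2).
\]
Each $x_j$ is analytic on $(0,y_j)$, and $x_j\sim z_j$ as $y\to y_j$. In particular $x_1$ is not constant. If the claim failed, equality would hold identically, and $x_2$ would extend meromorphically across $y_2$. This contradicts $x_2\asymp\sqrt{y_2-y}$.

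The claim shows that $\det(I-K(y))\ne0$ almost everywhere. It also shows that $\Pi_y(\sigma)\ne0$ almost everywhere for fixed $\sigma>0$, since each factor of $\Pi_y(\sigma)$ is a nonzero multiple of $\det(K-\diag(x_1,x_2))$ for one of the above choices. On $(y_2,y_1)$, the analytic function $|a_e|^2$ tends to $1$ at $y_1$, while $t_1\to\infty$. Hence $a_e\ne0$ and $|a_e|e^{2\sigma t_1}\ne1$ almost everywhere.

Therefore $\mathfrak m$ gives no mass to any line $\sigma=\text{const}$, and its total mass is $\pi^{-1}\sum_j\int_0^{y_j}t_j\,dy=2$. So $\mathfrak m_n\to\mathfrak m$ weakly, and only $o(n)$ eigenvalues are real. This proves \eqref{weyleq}.
\end{proof}

The proofs of Theorems \ref{opt} and \ref{occur} show that each pattern of gaps constructed there is stable under perturbation of the whole datum. So for those gains the same pattern occurs in $\Sigma_y$ for all small $y$. In particular, if $\tan\vartheta\le1/2$, there are gains for which a positive fraction of the finite element spectrum splits into three separate bands.

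\subsection{Lack of a Continuous Branch Separation}

One might try to define two branches by following the fast and slow eigenvalues from $k=0$. We show that the result depends on the path. The local mechanism is the familiar exchange of two eigenvalues around an exceptional point \cite{SM}. Numerical dispersion produces at least a constant times $n$ such exchanges along one loop.

\begin{theorem}\label{mono}
For every $\varepsilon>0$ there are $\varepsilon'\in(0,\varepsilon]$, a circle $\Gamma\subset(0,\varepsilon')^2$, and $c_0>0$ with the following property. For all large $n$ there are at least $c_0n$ disjoint discs in $\mathbb C$ such that:
\begin{enumerate}
\item for every $k\in[0,\varepsilon']^2$, each disc contains exactly two eigenvalues of $\cA_n$, and none lies on its boundary;
\item at $k=0$, one of the two is fast and the other is slow;
\item the two are distinct for $k\in\Gamma$, and one turn around $\Gamma$ exchanges them.
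\end{enumerate}
Consequently, $\chi_n$ has no factorization into two polynomials that depend continuously on $k\in[0,\varepsilon]^2$ and equal $\mathsf p_n(s_1)$ and $\mathsf p_n(s_2)$ at $k=0$.
\end{theorem}

\begin{proof}
Let $e_j=1+y^2\tau_j^2/6$. Fix $y\in(0,y_2)$ so small that $e_1\cos^2\vartheta>e_2\sin^2\vartheta$. The matrix
\[
H_{ij}(k)=K(y)_{ij}/\sqrt{t_it_j}=\sqrt{e_ie_j}\,G_{ij}/L
\]
is linear in $k$. We have $H_{11}=H_{22}$ on the ray
\[
\frac{g_2}{g_1}=\frac{e_2\cos^2\vartheta-e_1\sin^2\vartheta}{e_1\cos^2\vartheta-e_2\sin^2\vartheta}>1,
\]
whereas $H_{12}$ vanishes only where $g_1=g_2$. So $k\mapsto(H_{11}-H_{22},H_{12})$ is invertible, and it takes the value $(0,1)$ at a point $k^*$ of the open quadrant.

The quadratic $\mathcal Q_k(w)=\det(wI+\diag(i,-i)+H(k))$ has discriminant
\[
\big(H_{11}-H_{22}+2i(1-H_{12})\big)\big(H_{11}-H_{22}+2i(1+H_{12})\big).
\]
This has winding number $\pm1$ along a small circle $\Gamma_0$ around $k^*$. Choose $k_0$ with $\Gamma_0\subset(0,k_0)^2$. Choose $r$ so that both roots of $\mathcal Q_k$ satisfy $|w|<r$ for all $k\in[0,k_0]^2$.

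Now take the gains $\delta k$, the phases $\phi=(\frac\pi2+\delta t_1,\frac\pi2-\delta t_2)$, and $\ell=\delta w$. Let $X=\delta\diag(t_1(w+i),t_2(w-i))$, and let $K(y)$ still refer to the gains $k$. Up to a factor without zeros, $f_{y,\phi}(\ell)$ equals
\[
\frac{\det(\sinh X+\delta K(y)\cosh X)}{\delta^2t_1t_2}.
\]
As $\delta\to0$, this tends to $\mathcal Q_k(w)$, uniformly for $|w|\le2r$ and $k\in[0,k_0]^2$.

The squared difference of the two zeros in a disc is given by contour integrals, so it is continuous under such limits. An odd winding number of this quantity means that the zeros are exchanged. Fix $\delta$ small, with $\varepsilon':=\delta k_0\le\varepsilon$, and let $\Gamma=\delta\Gamma_0$. Then (1) and (3) hold for the zeros of $f_{y,\phi}$ in $|\ell|<\delta r$. At $k=0$, each of the two diagonal factors contributes one zero.

These properties persist for $(y',\phi')$ in a neighbourhood $\mathcal U$ of $(y,\phi)$. By Lemma \ref{local}(1), for large $n$ they hold for $\chi_n$ in the disc $|\lambda-iny'|<\delta r$ whenever $(y',\phi_n(y'))\in\mathcal U$. Property (2) follows because the two factors $\mathsf p_n(s_j)$ are approximated separately. By Lemma \ref{local}(2), the set of such $y'$ has measure bounded below. It therefore contains at least $c_0n$ points at mutual distance at least $3\delta r/n$, which gives the disjoint discs.

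A continuous factor equal to $\mathsf p_n(s_1)$ at $k=0$ would have exactly one zero in each disc for all $k\in[0,\varepsilon']^2$. That zero would be a continuous function of $k$, contradicting (3).
\end{proof}

\section{Fourier Filtering without Branch Separation}\label{sec:filter}

For $\sigma>0$, let $V_n(\sigma)$ be the sum of the generalized eigenspaces of $\cA_n$ with $\Re\lambda\le-\sigma$. The eigenvectors need not be well conditioned, so a spectral gap alone does not obviously give uniform decay. We use the two lemmas below in place of a basis estimate.

\subsection{Uniform Spectral Estimates}

\begin{lemma}\label{carl}
For fixed positive gains,
\[
\sup_{n\ge1,\ \omega\in\mathbb R}\ \sum_{\lambda}\frac{|\Re\lambda|}{|1+i\omega-\lambda|^2}<\infty,
\]
where $\lambda$ runs over the eigenvalues of $\cA_n$.
\end{lemma}

\begin{proof}
Let $Y_n=\mathsf p_n/\mathsf q_n=z(1+\Theta^{2n})/(1-\Theta^{2n})$ and $\mathbf Y_n(\xi)=\diag(Y_n(\xi\tau_j/n))$. The function $Y_n$ is odd and the spectrum is symmetric under conjugation. So for $\Re\xi>0$,
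\[
\mathsf b_n(\xi):=\prod_\lambda\frac{\xi+\bar\lambda}{\xi-\lambda}=\frac{\chi_n(-\xi)}{\chi_n(\xi)}=\frac{\det(K-\mathbf Y_n(\xi))}{\det(K+\mathbf Y_n(\xi))},
\]
\[
|\mathsf b_n(\xi)|^2=\prod_\lambda\Big(1-\frac{4\Re\xi\,|\Re\lambda|}{|\xi-\lambda|^2}\Big).
\]
Suppose that the sums diverge along a sequence $(n,\omega_n)$. Then $n\to\infty$, and $\mathsf b_n(i\omega_n+\ell)\to0$ for every $\ell$ with $\Re\ell>0$. We may assume $\omega_n\ge0$ and $\omega_n/n\to y\in[0,\infty]$. Along a subsequence, the $j$th entry of $\mathbf Y_n(i\omega_n+\ell)$ converges as follows.
\begin{itemize}
\item If $y<y_j$, the limit is $z_j\coth(\ell t_j+i\phi_j)$ for some real $\phi_j$.
\item If $y=y_j$, the limit is $0$. Indeed, the Schwarz--Pick lemma gives $1-|\Theta(s)|\ge c_1\Re s$ on bounded subsets of the right half-plane. So $|\Theta|^{2n}\le e^{-2c_1\tau_j\Re\ell}<1$, while $z\to0$.
\item If $y_j<y<\infty$, the limit is the purely imaginary constant $z(iy\tau_j)$.
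\item If $y=\infty$, the limit is $\infty$, since $|z|\to\infty$ and $|\Theta|\to2-\sqrt3$.
\end{itemize}
In the last case $\mathsf b_n\to1$, a contradiction. Otherwise the limit $\mathbf Y(\ell)$ is meromorphic in $\mathbb C$, finite for $\Re\ell>0$, and skew-Hermitian on the imaginary axis away from its poles. Since $K>0$, the determinant $\det(K-\mathbf Y(\ell))$ is nonzero at those points. Hence it is nonzero at some $\ell$ with $\Re\ell>0$. At that point $\mathsf b_n(i\omega_n+\ell)\not\to0$, again a contradiction.
\end{proof}

The next estimate is a standard one from the theory of contractions; compare \cite{NF}.

\begin{lemma}\label{det}
Let $\cB$ be dissipative on a finite-dimensional Hilbert space, with eigenvalues $\lambda$. If $\Re\xi>0$ and $-\bar\xi$ is not an eigenvalue, then
\[
\|(\cB+\bar\xi)^{-1}\|\le\frac1{\Re\xi}\exp\Big(2\Re\xi\sum_\lambda\frac{|\Re\lambda|}{|\lambda+\bar\xi|^2}\Big).
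\]
\end{lemma}

\begin{proof}
The operator $\mathcal T=(\cB+\bar\xi)(\cB-\xi)^{-1}$ is a contraction. Its singular values are at most one, so $\|\mathcal T^{-1}\|\le|\det\mathcal T|^{-1}$. Now use
\[
2\Re\xi\,(\cB+\bar\xi)^{-1}=I-\mathcal T^{-1},\qquad
|\det\mathcal T|^{-2}=\prod_\lambda\Big(1+\frac{4\Re\xi\,|\Re\lambda|}{|\lambda+\bar\xi|^2}\Big).\qedhere
\]
\end{proof}

\subsection{Exponential Stability and the Optimal Amount of Filtering}

Define
\begin{equation}\label{Phi}
\Phi(\sigma;k)=\frac1{2\pi}\int_0^{y_1}\cN_y(\sigma)\,dy .
\end{equation}
The integrand is elementary, by \eqref{N}. The proof of Theorem \ref{weyl} shows that $\Phi$ is continuous in $\sigma$.

\begin{theorem}\label{filter}
Fix positive gains and $\sigma>0$.
\begin{enumerate}
\item For each $\sigma'\in(0,\sigma)$ there is a constant $C$, independent of $n$, such that every solution of \eqref{fem} with data in $V_n(\sigma)$ satisfies
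\[
E_h(t)\le Ce^{-2\sigma't}E_h(0),\qquad t\ge0 .
\]
\item We have $\operatorname{codim}V_n(\sigma)/(4n)\to\Phi(\sigma;k)$. Moreover, consider all sequences of subspaces $W_n\subset\mathbb C^{4n}$ whose solutions satisfy $E_h(t)\le Ce^{-2\sigma t}E_h(0)$ with some $C$ independent of $n$. Over these sequences,
\[
\inf\ \limsup_{n\to\infty}\frac{\operatorname{codim}W_n}{4n}=\Phi(\sigma;k).
\]
\item If $\sigma<\sigma_*(k)$, the filter is consistent: $\operatorname{dist}(x,V_n(\sigma))\le Ch\|\cA_nx\|$ for all $x\in\mathbb C^{4n}$, with $C$ independent of $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Let $\cB=\cA_n|_{V_n(\sigma)}$. Its eigenvalues satisfy
\[
|\lambda+\sigma'-i\omega|\ge\frac{\sigma-\sigma'}{1+\sigma}\,|1+i\omega-\lambda| .
\]
Lemmas \ref{carl} and \ref{det}, with $\xi=\sigma'+i\omega$, bound $\|(i\omega-\sigma'-\cB)^{-1}\|$ uniformly in $n$ and $\omega$. We conclude as in the Gearhart--Pr\"uss theorem \cite{Pr}. The resolvent identity gives
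\[
\|(i\omega-\sigma'-\cB)^{-1}x\|\le C'\|(i\omega+1-\cB)^{-1}x\| .
\]
The matrix $\cB+\sigma'$ is stable, so Plancherel's theorem yields
\[
\int_0^\infty e^{2\sigma't}\|e^{t\cB}x\|^2dt\le C'^2\int_0^\infty e^{-2t}\|e^{t\cB}x\|^2dt\le\tfrac12C'^2\|x\|^2 .
\]
The energy is nonincreasing. For $t\ge1$, restricting the first integral to $[t-1,t]$ gives the estimate, and for $t\le1$ it is immediate.

(2) The limit follows from Theorem \ref{weyl} and symmetry under conjugation. By the Jordan decomposition, every admissible $W_n$ lies in $V_n(\sigma)$, which gives the lower bound. By (1), $W_n=V_n(\sigma+\epsilon)$ is admissible for every $\epsilon>0$. The continuity of $\Phi$ gives the upper bound.

(3) The removed eigenvalues satisfy $|\lambda|\ge2r$ with $r=c_1n$, for some fixed $c_1>0$. Otherwise, Lemma \ref{local}(1) with $y\to0$ would produce a zero of some $f_\phi$ with $-\Re\ell\le\sigma<\min\Sigma$, contrary to Lemma \ref{count}(1). Finitely many values of $n$ do not matter, since $\cA_n$ is invertible.

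Now let $\cB=\cA_n^*|_{V_n(\sigma)^\perp}$. It is dissipative, and its eigenvalues are the removed ones. For $|\xi|=r$, the exponent in Lemma \ref{det} is at most $2r\cdot4n\sigma/r^2=8\sigma/c_1$. Hence $\|(\cB-\ell)^{-1}\|\le C'/|\Re\ell|$ on the left half of the circle $|\ell|=r$. The same holds on the right half by dissipativity.

On this circle $|1+\ell^2/r^2|=2|\Re\ell|/r$. The maximum principle applied to $(1+\ell^2/r^2)(\cB-\ell)^{-1}$ gives $\|\cB^{-1}\|\le2C'/r$. For a unit vector $w\perp V_n(\sigma)$ we obtain
\[
|\langle x,w\rangle|=|\langle\cA_nx,\cB^{-1}w\rangle|\le\frac{2C'}{c_1n}\|\cA_nx\| .\qedhere
\]
\end{proof}

Part (1) applies to every invariant subspace of $V_n(\sigma)$. It thus justifies, for any closed-loop spectral filter, the use in \cite{AOW} of the largest retained real part as a measure of stability. Part (2) shows that $\Phi(\sigma_*(k);k)$ is the asymptotic fraction of modes that must be removed to approach the rate $\sigma_*(k)$.

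\section{Comparison with Numerical Experiments}\label{sec:num}

This section evaluates the formulas approximately and is not used in any proof. The material of \cite{AOW} has $L=1$, $\zeta_1\approx10^9$, $\zeta_2\approx408.04$, and $\vartheta\approx1.3\times10^{-8}$. It therefore satisfies the weak-coupling condition of Theorem \ref{occur}. The gains $k_1=k_2=10^6$ used there give $K_{11}\approx10^3$, $K_{22}\approx0.40845$, and $K_{12}\approx0.02$. For these gains $\Sigma$ has two components, in agreement with the two branches observed in \cite{AOW}.

If $K_{12}$ is neglected, wave $j$ has the local decay rate
\[
\frac{z_j(3-2z_j^2)}{\tau_j}\artanh\min\Big(\frac{z_j}{K_{jj}},\frac{K_{jj}}{z_j}\Big).
\]
Its modes with $z_j<z$ form the fraction $\frac2\pi\arctan\big(z/\sqrt{3-3z^2}\big)$ of that wave's modes. Setting this fraction equal to $(j^*+1)/n$ for the slow wave predicts the smallest decay rate left after $j^*$ modes are removed:
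\[
\begin{array}{l|ccccc}
(N,j^*)&(80,0)&(160,0)&(80,5)&(160,5)&(160,10)\\\hline
\text{reported in \cite{AOW}}&3.379&0.8557&125.2&30.99&106.10\\
\text{formula}&3.383&0.8560&125.5&31.00&106.15
\end{array}
\]
In the same approximation, reaching $\sigma_*\approx177$ requires removing $8.7\%$ of the slow modes and $0.3\%$ of the fast ones. For $k_1=k_2=10^7$ the figures are $34\%$ and $0.7\%$. This accounts for the growth of the filtering parameter with the gains observed in \cite{AOW}. It also indicates that removing equally many modes from both branches discards almost twice as many as necessary.

\section{Conclusions \& Future Work}

Boundary feedback can join the two branches of the control-free beam into one or split them into three. For an irrational speed ratio, the optimal gains always join them. On fine meshes, the finite element eigenvalues cannot be labelled as fast or slow continuously in the gains. Filtering by the real part avoids labels, is uniformly stable, and attains the minimal fraction \eqref{Phi}.

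Three questions remain open here. The condition $\tan\vartheta\le1/2$ is sufficient for three branches, but we have not characterized all materials that admit them. Theorem \ref{mono} gives only a lower bound on the number of exchanged pairs. Finally, our filter still requires the removed part of the spectrum to be computed, although \eqref{char} reduces this to finding zeros of an explicit $2\times2$ determinant.

\begin{thebibliography}{99}

\bibitem{AH} C.~E. Avellar and J.~K. Hale, On the zeros of exponential polynomials, \emph{J. Math. Anal. Appl.} 73 (1980), 434--452.

\bibitem{Ay} A.~K. Ayd{\i}n, A propagation condition for uniform boundary observability of semi-discrete wave equations in one dimension, arXiv:2612.47355.

\bibitem{AOW} A.~K. Ayd{\i}n, A.~\"O. \"Ozer and J.~Walterman, Robust model reductions for the boundary feedback stabilization of magnetizable piezoelectric beams, arXiv:2309.07492.

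\bibitem{BIW} H.~T. Banks, K.~Ito and C.~Wang, Exponentially stable approximations of weakly damped wave equations, in \emph{Estimation and Control of Distributed Parameter Systems}, 1991, 1--33.

\bibitem{BG} F.~Barra and P.~Gaspard, Transport and dynamics on open quantum graphs, arXiv:cond-mat/0107285.

\bibitem{FPT} M.~Forsberg, M.~Passare and A.~Tsikh, Laurent determinants and arrangements of hyperplane amoebas, \emph{Adv. Math.} 151 (2000), 45--70.

\bibitem{FL} P.~Freitas and J.~Lipovsk\'y, Eigenvalue asymptotics for the damped wave equation on metric graphs, arXiv:1307.6377.

\bibitem{IZ} J.~A. Infante and E.~Zuazua, Boundary observability for the space semi-discretizations of the 1-d wave equation, \emph{ESAIM Math. Model. Numer. Anal.} 33 (1999), 407--438.

\bibitem{JT} B.~Jessen and H.~Tornehave, Mean motions and zeros of almost periodic functions, \emph{Acta Math.} 77 (1945), 137--279.

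\bibitem{MO} K.~A. Morris and A.~\"O. \"Ozer, Modeling and stabilizability of voltage-actuated piezoelectric beams with magnetic effects, \emph{SIAM J. Control Optim.} 52 (2014), 2371--2398.

\bibitem{OAE} A.~\"O. \"Ozer, A.~K. Ayd{\i}n and R.~Emran, Exponential stability and design of sensor feedback amplifiers for fast stabilization of magnetizable piezoelectric beam equations, \emph{IEEE Trans. Automat. Control}, 2024.

\bibitem{OE} A.~\"O. \"Ozer and R.~Emran, Revisiting the direct Fourier filtering technique for the maximal decay rate of boundary-damped wave equation by finite differences and finite elements, arXiv:2306.11398.

\bibitem{OH} A.~\"O. \"Ozer and W.~Horner, Uniform boundary observability of finite difference approximations of non-compactly coupled piezoelectric beam equations, \emph{Appl. Anal.} 101 (2022), 1571--1592.

\bibitem{PR} M.~Passare and H.~Rullg{\aa}rd, Amoebas, Monge--Amp\`ere measures, and triangulations of the Newton polytope, \emph{Duke Math. J.} 121 (2004), 481--507.

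\bibitem{Pr} J.~Pr\"uss, On the spectrum of $C_0$-semigroups, \emph{Trans. Amer. Math. Soc.} 284 (1984), 847--857.

\bibitem{Ramos} A.~Ramos, M.~Freitas, D.~Almeida, S.~Jesus and T.~Moura, Equivalence between exponential stabilization and boundary observability for piezoelectric beams with magnetic effect, \emph{Z. Angew. Math. Phys.} 70 (2019).

\bibitem{SM} A.~P. Seyranian and A.~A. Mailybaev, \emph{Multiparameter Stability Theory with Mechanical Applications}, World Scientific, 2003.

\bibitem{NF} B.~Sz.-Nagy and C.~Foias, \emph{Harmonic Analysis of Operators on Hilbert Space}, North-Holland, 1970.

\end{thebibliography}
\end{document}
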